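# Marginal Exposure Effects without a Model of the Game: Payoff-Based Take-Up in One Large Network

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how to learn heterogeneous direct and spillover effects of an endogenous treatment from one network without specifying or solving the game that determines take-up. We assume a randomized continuous instrument with known density, independent logistic resistance shocks, a correct exposure mapping, overlap, and local dependence of potential outcomes on the shocks. Take-up may be any function of the nodes' net payoffs and of extraneous noise, provided that extreme payoffs dictate a node's action. This covers complete-information games with multiple equilibria and payoff-based selection, as well as best-response diffusion. For polynomial marginal exposure responses, a linear estimator gives root-$n$ normal inference on average effects and on selection coefficients. The inference is uniform over these mechanisms and needs no weak dependence of treatments. Analytic responses are estimable at a polynomial rate from a bounded instrument. Responses in a compact class of continuous functions are consistently estimable from an instrument with full support. The restriction on take-up excludes games with a public instrument and private shocks, and we show that it cannot simply be dropped.

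## 1 Introduction

Treatments in networks are often chosen, and the choices of connected units depend on each other. The marginal treatment effect framework of Heckman and Vytlacil (2005) has been extended to such settings by first modeling the take-up game. Chen and Sasaki (2025, hereafter CS) do so for a single large network. They assume private payoff shocks and interactions weak enough for a unique equilibrium. They then use the equilibrium propensity scores to estimate marginal exposure effects (MEEs), which are the effects of own and neighbors' treatments as functions of the unobserved resistance to treatment. Their inference rests on weak dependence across the network.

The game is often the part of the model about which the researcher knows least. It is also hard to handle when neighbors know each other's payoffs or watch each other's choices. Equilibria are then multiple, and one shock can start a cascade through the whole network. Moreover, a node's own shock changes its neighbors' treatments, so its exposure to them is endogenous.

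We show that in these environments the game does not have to be modeled. Let $U_i=\gamma Z_i-\nu_i$ be the net payoff of node $i$, where $Z_i$ is the instrument and $\nu_i$ is the resistance. Suppose that these two variables affect take-up only through the net payoffs. Conditional on all net payoffs and on extraneous noise, every treatment in the network is fixed, whatever the game. The instruments remain random and independent across nodes. At a given net payoff, a higher instrument means a higher resistance. The remaining variation in the instrument therefore moves the unobservable while holding the entire treatment profile constant.

We obtain three results. They assume a known instrument density, independent logistic shocks, bounded interaction effects, overlap, and the outcome model of Section 2.1.

First, for polynomial marginal exposure responses (MERs), a linear estimator with no first stage is root-$n$ consistent and, after studentization, asymptotically normal (Theorem 5.1). Its targets include average exposure effects and the covariance of gains with resistance. The result is uniform over all admissible take-up mechanisms. When outcomes depend only on the node's own shock, the network is unrestricted and heteroskedasticity-robust standard errors are valid. The whole MEE curve is root-$n$ estimable if $\gamma$ is known. In the linear specification of CS, this also holds for unknown $\gamma$ if the errors are independent of the shocks and some slope is nonzero (Corollary 5.1).

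Second, the MER is identified nonparametrically. The main technical result is a stability inequality that is uniform over mechanisms (Theorem 3.2). It yields a polynomial rate for analytic MERs with a bounded instrument. We also obtain consistency over compact classes of continuous MERs when the instrument has full support (Theorem 5.2). Both results allow an unknown $\gamma$. They also allow selection on a bounded number of neighbors' unobservables, a case that CS identify in their model but do not estimate.

Third, we mark the limits of the approach. Finite smoothness permits at best a logarithmic rate (Proposition 5.1). If take-up can respond to the instrument separately from the net payoff, even the sign of the average effect is unidentified without further structure (Proposition 3.1). Such a response is present in CS, where the instrument is public and the shock is private. Our results thus do not nest their information structure.

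This paper is related to work on treatment effects in complete-information games with few players and many independent groups. Hoshino and Yanagi (2023) identify marginal effects for two players under a specified stochastic selection rule. Lee and Salanié (2018) require a known threshold structure. Balat and Han (2023) allow arbitrary selection and obtain bounds, or point identification with large-support instruments. Kim (2020) and Wu (2025) use incomplete-information first stages. Inference in one network commonly relies on dependence that decays with distance (Kojevnikov, Marmer and Song, 2021; Leung, 2022). To our knowledge, no earlier paper gives inference on marginal effects in one large complete-information game without such a condition.

The closest antecedent of our method is Aguirregabiria, Iaria and Sokullu (2023, Appendix E.2). In an entry model with Gaussian shocks and an index structure, they use Stein's lemma to write selection bias in terms of derivatives of the log entry probability. Theorem 3.1 is a higher-order, conditional version of that identity. We also borrow inverse-density weighting from Lewbel (2000) and integration by parts from Powell, Stock and Stoker (1989). The use of known noise to remove a latent variable follows Bonhomme (2012) and Eckles et al. (2025). Pairs of convolution equations with a common unknown factor appear in Schennach (2007). The single-network argument, the stability inequality and the uniform inference are the contributions of this paper.

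Section 2 describes the model. Section 3 studies identification, Section 4 defines the estimators, and Section 5 derives their properties. Section 6 concludes, and the appendix contains the proofs.

## 2 Setup

For each node $i=1,\dots,n$, we observe an outcome $Y_i$, a binary treatment $D_i$, an exposure $T_i$, covariates $X_i\in\mathbb R^p$, and a scalar instrument $Z_i$. The exposure summarizes the treatments that matter for $Y_i$. A leading case is $T_i=(D_i,1\{\text{some neighbor of }i\text{ is treated}\})$.

A $\sigma$-field $\mathcal C$ collects the covariates, the pre-existing network, other payoff shifters, and any randomization devices. It need not be observed. Throughout, $M\ge1$ is a fixed constant. Let $F(s)=1/(1+e^{-s})$ and $f=F'$. On vectors, $F$ acts coordinatewise and $f(s)=\prod_l f(s_l)$.

**Assumption 2.1 (Instrument and Shocks).** Given $\mathcal C$, the variables $Z_i,\nu_i,\epsilon_i$, $i\le n$, are mutually independent. Each $\nu_i$ has distribution $F$, and each $\epsilon_i$ is uniform. Each $Z_i$ has a known density $g$ with $1/M\le g\le M$ on $[-1,1]$.

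The interval $[-1,1]$ is a normalization, and it may be the whole support. As in CS, $V_i=F(\nu_i)$ is the quantile of resistance.

### 2.1 Outcome Production

**Assumption 2.2 (Outcomes).**

(i) Each node has an observed, $\mathcal C$-measurable ordered list $N_i$ of $k$ distinct nodes, beginning with $i$. No node belongs to more than $M$ lists.

(ii) $Y_i=Y_i(T_i)$, where $Y_i(t)=y_{it}(V_{N_i},\epsilon_i)$ for $\mathcal C$-measurable functions $y_{it}$, and
$$E[Y_i(t)\mid\mathcal C,\mathbf V]=X_i'm_t(V_{N_i}).$$

(iii) $\|X_i\|\le M$, $\|m_t\|\le M$, and $E[Y_i(t)^4\mid\mathcal C,\mathbf V]\le M$.

The MER is $x'm_t(v)$, and the MEE of moving from $t$ to $t'$ is $x'(m_{t'}(v)-m_t(v))$.

The list $N_i$ names the nodes whose *shocks* enter the outcome of $i$. It does not restrict whose treatments matter, or who interacts with whom. When $k=1$, part (i) is vacuous. The specification estimated by CS has $k=1$ and
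$$Y_i(t)=X_i'\beta_t+\delta_tV_i+e_i^{(t)},\tag{2.1}$$
with a constant as the first covariate. Taking $k>1$ allows selection on neighbors' unobservables.

### 2.2 Treatment Choice

Let $U_i=\gamma Z_i-\nu_i$, where $\gamma\in[1/M,M]$ is unknown. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal C$ and $\mathbf U=(U_1,\dots,U_n)$.

**Assumption 2.3 (Payoff-Based Take-Up).**

(i) All $D_i$ and $T_i$ are $\mathcal G$-measurable.

(ii) $D_i=1$ if $U_i>M$, and $D_i=0$ if $U_i<-M$.

This is our entire model of the first stage.

**Example 2.1 (Complete information).** Treatment pays $U_i+\pi_i(\mathbf D_{-i})$, where the $\pi_i$ are unknown $\mathcal C$-measurable functions bounded by $M$. With $M$ large enough, this includes the payoffs of CS for any value of their peer effect. The nodes play a pure or mixed Nash equilibrium, selected by any rule that depends on the payoff table and on independent randomization. Extremal equilibria, potential maximizers, and the rule of Hoshino and Yanagi (2023) all qualify.

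**Example 2.2 (Diffusion).** Payoffs are as above, but each node knows only its own. Nodes best respond to the actions they currently observe, in a $\mathcal C$-measurable order in which everyone moves at least once. The process need not converge.

**Example 2.3 (Signals about payoffs).** Each node observes its own net payoff and noisy signals of the others' net payoffs. It plays an undominated strategy that is a function of these observations.

In each example, the links used to compute $T_i$ may themselves form in response to $\mathbf U$.

## 3 Identification

### 3.1 Conditioning on Net Payoffs

Fix an exposure $t$ and a configuration $d\in\{0,1\}^k$ compatible with it. When $k=1$, $d$ is the node's own treatment. Define
$$W_i=X_i\,1\{T_i=t,\ D_{N_i}=d\},\qquad G_i=\prod_{j\in N_i}g(Z_j),\qquad J=[-1,1]^k.$$
Let $h(u)=\int g(z)f(\gamma z-u)\,dz$ be the density of $U_i$, extended to vectors as a product. Write $(mf)(s)=m(F(s))f(s)$.

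**Lemma 3.1 (Conditional Means).** Let Assumptions 2.1–2.3 hold. Let $\varphi$ be bounded and vanish outside a bounded cube on which $\prod_l g(z_l)$ is bounded away from zero. Then
$$E\Big[\frac{W_iW_i'\varphi(Z_{N_i})}{G_i}\,\Big|\,\mathcal G\Big]=\frac{W_iW_i'}{h(U_{N_i})}\int\varphi(z)f(\gamma z-U_{N_i})\,dz,$$
$$E\Big[\frac{W_iY_i\varphi(Z_{N_i})}{G_i}\,\Big|\,\mathcal G\Big]=\frac{W_iW_i'}{h(U_{N_i})}\int\varphi(z)(m_tf)(\gamma z-U_{N_i})\,dz.$$

Suppose now that $m_t(v)=\sum_{|b|\le q}m_{t,b}v^b$, in multi-index notation. Define vectors $\theta_{t,a}\in\mathbb R^p$ by the polynomial identity
$$\sum_{|a|\le q}\theta_{t,a}\zeta^a=\sum_{|b|\le q}m_{t,b}\prod_{l=1}^k\prod_{r=1}^{b_l}\frac{r+\zeta_l/\gamma}{r+1}.\tag{3.1}$$
For given $\gamma$, this map is triangular and invertible. Let $\chi(z)=\prod_l(1-z_l^2)^q$ on $J$, and $\chi=0$ elsewhere.

**Theorem 3.1 (Moment Conditions).** Let Assumptions 2.1–2.3 hold, and let $m_t$ be a polynomial of degree at most $q$. If $\varphi$ is $\chi$ times a polynomial, then for every $i$,
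$$E\Big[\frac{W_i}{G_i}\Big(\varphi(Z_{N_i})Y_i-\sum_{|a|\le q}\partial^a\varphi(Z_{N_i})\,W_i'\theta_{t,a}\Big)\,\Big|\,\mathcal G\Big]=0.\tag{3.2}$$
Moreover, $\theta_{t,0}=E[m_t(V_{N_i})]$. If $a$ is the $l$th unit vector and $j$ is the $l$th member of $N_i$, then $\theta_{t,a}=\operatorname{Cov}(m_t(V_{N_i}),\nu_j/\gamma)$.

Condition (3.2) contains neither a propensity score nor any parameter of the game. The average exposure effect at $x$ is $x'(\theta_{t',0}-\theta_{t,0})$. In specification (2.1), let $\vartheta_t=\delta_t/(2\gamma)$ denote the first entry of $\theta_{t,1}$. The MEE is then
$$x'(\theta_{t',0}-\theta_{t,0})+2\gamma(\vartheta_{t'}-\vartheta_t)(v-1/2).\tag{3.3}$$
Its average and the sign of its slope can be read off without knowing $\gamma$.

### 3.2 Nonparametric Identification

Let $\Delta_z$ be the point mass at $z$, and consider the observed measures
$$\widehat P=\frac1n\sum_i\frac{W_iW_i'}{G_i}\Delta_{Z_{N_i}},\qquad\widehat Q=\frac1n\sum_i\frac{W_iY_i}{G_i}\Delta_{Z_{N_i}}.$$
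By Lemma 3.1, their conditional means given $\mathcal G$ have densities
$$P(z)=\int f(\gamma z-u)\,K(du),\qquad Q(z)=\int K(du)\,(mf)(\gamma z-u),\tag{3.4}$$
where $m=m_t$ and
$$K=\frac1n\sum_i\frac{W_iW_i'}{h(U_{N_i})}\Delta_{U_{N_i}}.\tag{3.5}$$
The game enters only through the measure $K$. This measure is random and unobserved, and it need not converge. We therefore need a bound that is uniform in $K$.

For $\Lambda\ge1$, let $\mathcal K(\Lambda)$ be the set of positive semidefinite matrix-valued measures that are supported on $\{u:(2d_l-1)u_l\ge-\Lambda\text{ for all }l\}$ and satisfy
$$\int e^{-|u|_1/2}\operatorname{tr}K(du)\le\Lambda,\qquad K([-\Lambda,\Lambda]^k)\succeq I/\Lambda.$$
Let $\mathcal M(\Lambda)$ be the set of functions $m:[0,1]^k\to\mathbb R^p$ that extend holomorphically, with norm at most $\Lambda$, to the complex vectors whose coordinates lie within distance $1/\Lambda$ of $[0,1]$.

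**Theorem 3.2 (Identification and Stability).** Let $(\gamma,K,m)$ and $(\tilde\gamma,\tilde K,\tilde m)$ generate $(P,Q)$ and $(\tilde P,\tilde Q)$ through (3.4). Suppose that $\gamma,\tilde\gamma\in[1/\Lambda,\Lambda]$ and $K,\tilde K\in\mathcal K(\Lambda)$.

(i) There are $C<\infty$ and $\omega>0$, depending only on $(\Lambda,k,p)$, such that for all $m,\tilde m\in\mathcal M(\Lambda)$,
$$|\gamma-\tilde\gamma|+\sup_{[0,1]^k}\|m-\tilde m\|\le C\Big(\sup_J\|P-\tilde P\|+\sup_J\|Q-\tilde Q\|\Big)^\omega.$$

(ii) If $m,\tilde m$ are bounded and measurable, and $(P,Q)=(\tilde P,\tilde Q)$ on $\mathbb R^k$, then $\gamma=\tilde\gamma$ and $m=\tilde m$ almost everywhere.

The idea of the proof is as follows. Because $K$ is supported on an orthant, $P$ and $Q$ are power series in $e^{\pm\gamma z_l}$ near the opposite corner. Each coefficient of $Q$ is a coefficient of $mf$ multiplied by a positive definite moment of $K$, and $P$ reveals that moment. The period of $P$ in the imaginary direction reveals $\gamma$.

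### 3.3 The Role of the Payoff Restriction

When the instrument is public and the shocks are private, best responses take the form $D_i=1\{U_i+B_i\ge0\}$. The belief term $B_i$ depends on $Z_i$ but not on $\nu_i$, so Assumption 2.3(i) fails. Some knowledge of $B_i$ is then necessary.

**Proposition 3.1 (Failure without the Restriction).** Replace Assumption 2.3(i) by $D_i=1\{U_i+B_i\ge0\}$, where $B_i$ is an unknown bounded function of $(Z_i,\mathcal C)$. Then two models can give the same distribution of $(Y_i,D_i,Z_i)_{i\le n}$ for every $n$ and have average treatment effects of opposite signs. This happens even with $k=p=1$, $T_i=D_i$, a known $\gamma$, and linear MERs.

Appendix A.1 proves the results of this section.

## 4 Estimation

For polynomial MERs, fix an integer $L$ and let $\varphi_b(z)=\chi(z)z^b$ for $b\in\{0,\dots,L\}^k$. Define the block vector and the block matrix
$$S_i=\Big(\frac{W_iY_i\varphi_b(Z_{N_i})}{G_i}\Big)_b,\qquad R_i=\Big(\frac{W_iW_i'\partial^a\varphi_b(Z_{N_i})}{G_i}\Big)_{b,a}.$$
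To compare a fixed finite set of exposures, choose one configuration $d$ for each. Stack the vectors $S_i$ and the parameters, and arrange the matrices $R_i$ block-diagonally. With bars denoting sample means, the estimator is
$$\widehat\theta=(\bar R'\bar R)^{-1}\bar R'\bar S.$$
For a unit vector $w$, the variance of $\sqrt n\,w'\widehat\theta$ is estimated by
$$\widehat\sigma^2=\frac1n\sum_{i,j:\,N_i\cap N_j\ne\emptyset}\widehat\xi_i\widehat\xi_j,\qquad\widehat\xi_i=w'(\bar R'\bar R)^{-1}\bar R'(S_i-R_i\widehat\theta).$$
When $k=1$, this is the usual heteroskedasticity-robust formula.

For nonparametric MERs, we use minimum distance. For a measure or a density $H$, let
$$\|H\|_{(r)}^2=\iint\|H([x,y])\|^2\,dx\,dy,$$
where the integral runs over the boxes $[x,y]\subset[-r,r]^k$. For a candidate triple $(\gamma,K,m)$, put $\rho_r=\|\widehat P-P\|_{(r)}+\|\widehat Q-Q\|_{(r)}$. Given $\Lambda$ and a class $\mathcal M$, the estimator $(\widehat\gamma,\widehat K,\widehat m)$ minimizes either
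$$\text{(a)}\ \ \rho_1\qquad\text{or}\qquad\text{(b)}\ \ \sum_{r\ge1}2^{-r}\min\{1,\rho_r\}\tag{4.1}$$
to within $1/n$ over $[1/\Lambda,\Lambda]\times\mathcal K(\Lambda)\times\mathcal M$.

## 5 Econometric Theory

All limits are taken along an arbitrary sequence of models that satisfy Assumptions 2.1–2.3 with the same $(M,k,p,g)$. The network, the game and the selection rule may change freely with $n$. The results are therefore uniform over these objects.

Overlap is the observed event
$$\mathcal E_n=\Big\{\frac1n\sum_iW_iW_i'\succeq I/M\ \text{ for each exposure considered}\Big\}.$$
Its probability need not tend to one, since an equilibrium may leave some exposure empty. A rate holds *on $\mathcal E_n$* if it holds after multiplication by the indicator of $\mathcal E_n$.

### 5.1 Network Properties

**Lemma 5.1 (Conditional Local Dependence).** Let Assumptions 2.1–2.3 hold.

(i) Given $\mathcal G$, the observations $(W_i,Y_i,Z_{N_i})$ of two sets of nodes are independent if no list from one set meets a list from the other. Each list meets at most $kM$ lists.

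(ii) There is a $\Lambda_0$, depending only on $(M,k,p,g)$, such that the measure (3.5) satisfies $\Pr(\mathcal E_n,\ K\notin\mathcal K(\Lambda_0))\to0$.

The unconditional dependence among treatments may be arbitrarily strong. Conditioning on $\mathcal G$ removes it.

### 5.2 Asymptotic Properties

**Theorem 5.1 (Root-$n$ Inference).** Let Assumptions 2.1–2.3 hold, and let the functions $m_t$ be polynomials of degree at most $q$. There is an $L_0$, depending only on $(M,k,p,q,g)$, such that the following hold for every fixed $L\ge L_0$.

(i) On $\mathcal E_n$, $\widehat\theta-\theta=O_p(n^{-1/2})$.

(ii) If in addition $\operatorname{Var}(Y_i(t)\mid\mathcal C,\mathbf V)\ge1/M$, then $\widehat\sigma=O_p(1)$ on $\mathcal E_n$, and
$$\sup_x\Big|\Pr\Big(\frac{\sqrt n\,w'(\widehat\theta-\theta)}{\widehat\sigma}\le x,\ \mathcal E_n\Big)-\Phi(x)\Pr(\mathcal E_n)\Big|\to0,$$
where $\Phi$ is the standard normal distribution function.

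No rank condition is assumed beyond overlap, because Theorem 3.2 supplies one for every mechanism. Neither the Jacobian nor the variance has to converge. If $\gamma$ is known, the MEE at any point is a known linear function of $\theta$. The next result recovers $\gamma$ from outcomes.

**Corollary 5.1 (The Linear Specification).** Let Assumptions 2.1–2.3 and (2.1) hold. Suppose that for one of the exposures considered, $|\delta_t|\ge1/M$. Suppose also that its errors $e_i^{(t)}$ are independent of $(\mathcal C,\mathbf V)$, with a common mean-zero distribution and twelfth moment at most $M$. Then, on $\mathcal E_n$, both $\gamma$ and the MEE curve (3.3) can be estimated with error $O_p(n^{-1/2})$, uniformly in $v$.

**Theorem 5.2 (Nonparametric Estimation).** Let Assumptions 2.1–2.3 hold, and fix $\Lambda\ge\Lambda_0$.

(i) Suppose that $m_t\in\mathcal M=\mathcal M(\Lambda)$, and use criterion (4.1a). There is an $\omega>0$, depending only on $(\Lambda,k,p)$, such that on $\mathcal E_n$,
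$$|\widehat\gamma-\gamma|+\sup_v\|\widehat m(v)-m_t(v)\|=O_p(n^{-\omega}).$$

(ii) Suppose that $g$ is continuous and positive on $\mathbb R$, and that $m_t$ belongs to a fixed compact set $\mathcal M\subset C([0,1]^k;\mathbb R^p)$. Use criterion (4.1b). Then the same error is $o_p(1)$ on $\mathcal E_n$.

We do not claim that the exponent in part (i) is optimal. Analyticity cannot, however, be replaced by finite smoothness.

**Proposition 5.1 (Finite Smoothness).** Fix $g$ and an integer $s\ge1$, and let $M$ be large enough. There are two sequences of models satisfying Assumptions 2.1–2.3, with $k=p=\gamma=1$ and $\Pr(\mathcal E_n)\to1$, that have the following properties. Their MERs lie in a fixed ball of $C^s[0,1]$ and differ by at least $c(\log n)^{-s}$ in supremum norm, for some $c>0$. The total variation distance between their data distributions tends to zero.

Appendices A.2 and A.3 prove the results of this section.

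## 6 Conclusion

When take-up is payoff-based and interactions are bounded, one randomized instrument reveals heterogeneous direct and spillover effects in a single network. Under our assumptions on shocks, outcomes and overlap, the researcher needs neither the interaction payoffs nor the equilibrium selection rule, and treatments may be strongly dependent.

We have retained the independent logistic shocks and the exposure mapping of CS, and we have added a known instrument density. Our estimands are effects of exposures. Predicting the take-up that a new policy would induce still requires a model of the game. The constants in our bounds may be large, and finite-sample performance remains to be studied.

## A Proofs and Auxiliary Results

Below, $C$ and $c$ are positive constants that depend only on the fixed quantities in the statement being proved.

### A.1 Proofs for the Identification Results

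**Proof of Lemma 3.1.** Given $\mathcal C$, the triples $(Z_j,U_j,\epsilon_j)$ are independent across $j$, and $(Z_j,U_j)$ has density $g(z)f(\gamma z-u)$. Given $\mathcal G$, the variables $Z_j,\epsilon_j$, $j\le n$, are therefore mutually independent. The variable $\epsilon_j$ is uniform, $Z_j$ has density $g(z)f(\gamma z-U_j)/h(U_j)$, and $V_j=F(\gamma Z_j-U_j)$.

The vector $W_i$ is $\mathcal G$-measurable. It satisfies $W_iY_i=W_iY_i(t)$ and $W_iX_i'=W_iW_i'$. Integrating out $\epsilon_i$ and then $Z_{N_i}$ gives both formulas. ∎

**Proof of Theorem 3.1.** In one dimension, $f=F(1-F)$. Hence $(F^{r-1}f)'=(rF^{r-1}-(r+1)F^r)f$, which gives
$$F^rf=\frac{r-\partial}{r+1}\,(F^{r-1}f).$$
Iterating in each coordinate and using (3.1), we obtain
$$(m_tf)(\gamma z-u)=\sum_a\theta_{t,a}(-\partial_z)^af(\gamma z-u).\tag{A.1}$$
Substitute this into Lemma 3.1 and integrate by parts. The boundary terms vanish because $\chi$ vanishes to order $q$ on each face of $J$. This proves (3.2).

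Finally, set $u=0$ in (A.1) and integrate over $\mathbb R^k$ against $1$ and against $z_l$. Since the logistic distribution has mean zero, this gives the stated expressions for $\theta_{t,a}$. ∎

**Lemma A.1 (Propagation of Smallness).** Let $\Omega\subset\mathbb C$ be a domain, $I_0\subset\Omega$ a nondegenerate compact real interval, and $E\subset\Omega$ compact. There is an $\omega>0$ such that every holomorphic $H$ on $\Omega^k$ with $|H|\le1$ satisfies $\sup_{E^k}|H|\le(\sup_{I_0^k}|H|)^\omega$.

*Proof.* For $k=1$, this is the two-constants theorem (Ransford, 1995, Section 4.3). One takes for $\omega$ the infimum over $E$ of the harmonic measure of $I_0$ in $\Omega\setminus I_0$, which is positive. For general $k$, apply this to one coordinate at a time. ∎

**Proof of Theorem 3.2.** If $d_l=0$, replace $(z_l,u_l,v_l)$ by $(-z_l,-u_l,1-v_l)$. By the symmetry of $f$, we may thus assume that the measures are supported on $[-\Lambda,\infty)^k$.

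For part (i), let $\varepsilon$ be the sum of the two suprema on the right-hand side. We write $\eta$ for any bound of the form $C\varepsilon^\omega$, where $C$ and $\omega$ may change from line to line. Step 1 shows that $\varepsilon\le C$, so such bounds can be added.

*Step 1: Holomorphic extension.* Define
$$\phi^0(s)=\prod_l\frac{s_l}{(1+s_l)^2},\qquad\phi(s)=m\Big(\frac s{1+s}\Big)\phi^0(s).$$
Then $f(\gamma z-u)=\phi^0(e^{\gamma z-u})$ and $(mf)(\gamma z-u)=\phi(e^{\gamma z-u})$, with operations taken coordinatewise.

Let $r=1/(4\Lambda)$ and $\Sigma=\{|s|<r\}\cup\{s\neq0:|\arg s|<r\}$. On $\Sigma$, we have $|1+s|\ge1/2$, and $s/(1+s)$ lies within $2r$ of $[0,1]$. So $\phi^0$ and $\phi$ are holomorphic on $\Sigma^k$ and bounded there by $C\prod_l|s_l|$.

Put $r_1=\Lambda(\Lambda+\log(1/r))$ and
$$\Omega=\{\operatorname{Re}z<2,\ |\operatorname{Im}z|<r/\Lambda\}\cup\{\operatorname{Re}z<-r_1\}.$$
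If $z\in\Omega$, $u\ge-\Lambda$ and $\gamma\in[1/\Lambda,\Lambda]$, then $e^{\gamma z-u}\in\Sigma$. In addition, $\int e^{-\sum_lu_l}\operatorname{tr}K(du)\le C$. Therefore $P,Q,\tilde P,\tilde Q$ are holomorphic and bounded by $C$ on $\Omega^k$. By Lemma A.1,
$$\|P-\tilde P\|+\|Q-\tilde Q\|\le\eta\quad\text{on each fixed compact subset of }\Omega^k.\tag{A.2}$$

*Step 2: The coefficient $\gamma$.* By symmetry, assume that $\tilde\gamma\le\gamma$. Write $\operatorname{tr}\tilde P(z_1,0,\dots,0)=\psi(e^{\tilde\gamma z_1})$, where
$$\psi(x)=\int\frac{xe^{-u_1}}{(1+xe^{-u_1})^2}\prod_{l>1}f(u_l)\operatorname{tr}\tilde K(du).$$
This function is holomorphic and bounded by $C$ on $|x|<re^{-\Lambda}$. The lower bound on $\tilde K$ gives $\psi'(0)\ge c$. By Cauchy's estimates, there is a fixed $x_0>0$ such that $|\psi'-\psi'(0)|\le\psi'(0)/2$ on $|x|\le x_0$. On that disc, $|\psi(x)-\psi(x')|\ge c|x-x'|$.

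Fix a real $z_1<-r_1$ with $e^{z_1/\Lambda}\le x_0$. The function $P(\cdot,0,\dots,0)$ takes the same value at $z_1$ and at $z_1+2\pi\mathrm i/\gamma$. By (A.2),
$$\big|\psi(e^{\tilde\gamma z_1})-\psi(e^{\tilde\gamma z_1}e^{2\pi\mathrm i\tilde\gamma/\gamma})\big|\le\eta.$$
It follows that $\sin(\pi\tilde\gamma/\gamma)\le\eta$. For $y\in[\Lambda^{-2},1]$, we have $\sin(\pi y)\ge2\Lambda^{-2}(1-y)$. Hence $|\gamma-\tilde\gamma|\le\eta$.

*Step 3: Taylor coefficients.* For $a\in\{1,2,\dots\}^k$, let $\mu_a=\int e^{-a\cdot u}K(du)$, and let $\phi_a$ be the Taylor coefficient of $\phi$ at zero. Then
$$\mu_a\succeq\Lambda^{-1}e^{-\Lambda|a|}I,\qquad\|\phi_a\|\le Cr^{-|a|}.\tag{A.3}$$
For $\operatorname{Re}z_l<-r_1$ and $x=e^{\gamma z}$, termwise integration gives the absolutely convergent series
$$P(z)=\sum_a(-1)^{|a|-k}a_1\cdots a_k\,\mu_ax^a,\qquad Q(z)=\sum_a\mu_a\phi_ax^a.$$
The same statements hold with tildes.

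Let $x_1=e^{-\Lambda(r_1+1)}$. A point $x$ on the torus $|x_l|=x_1$ corresponds to $z_l=(\log x_1+\mathrm i\tau_l)/\gamma$ in the first model and to $\tilde z=\gamma z/\tilde\gamma$ in the second, where $\tau_l\in[0,2\pi]$. The coordinates of these points lie in a fixed compact rectangle inside $\{\operatorname{Re}z<-r_1\}$. By Step 2, $\|z-\tilde z\|\le\eta$.

By (A.2) and Cauchy's estimates, the series of the two models differ by at most $\eta$ on the torus. Consequently,
$$\|\mu_a-\tilde\mu_a\|+\|\mu_a\phi_a-\tilde\mu_a\tilde\phi_a\|\le\eta\,x_1^{-|a|}.\tag{A.4}$$

*Step 4: The MER.* Write
$$\phi_a-\tilde\phi_a=\mu_a^{-1}\big[(\mu_a\phi_a-\tilde\mu_a\tilde\phi_a)+(\tilde\mu_a-\mu_a)\tilde\phi_a\big].$$
By (A.3) and (A.4), $\|\phi_a-\tilde\phi_a\|\le\eta\Lambda_1^{|a|}$, where $\Lambda_1=e^\Lambda/(x_1r)$. Summing the geometric series gives $\|\phi-\tilde\phi\|\le\eta$ whenever all $|s_l|\le1/(2\Lambda_1)$.

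On $[1/(4\Lambda_1),1/(2\Lambda_1)]^k$, the function $\phi^0$ is bounded below. So $\|m-\tilde m\|\le\eta$ on a fixed subcube of $[0,1]^k$. Lemma A.1, applied on the $1/\Lambda$-neighborhood of $[0,1]$, extends this bound to $[0,1]^k$. This proves (i).

*Step 5: Part (ii).* The function $P$ does not involve $m$. Steps 1–3, applied with both MERs set to zero and $\varepsilon=0$, give $\gamma=\tilde\gamma$ and $\mu_a=\tilde\mu_a$ for all $a$. The images of $e^{-\sum_lu_l}K(du)$ and $e^{-\sum_lu_l}\tilde K(du)$ under $u\mapsto e^{-u}$ are finite, have bounded support, and have equal moments. Hence $K=\tilde K$.

Let $\sigma\in\mathbb C^k$ have all real parts in $(1/2,1)$. Since $Q=\tilde Q$, Fubini's theorem gives
$$\Big(\int e^{-\sigma\cdot u}K(du)\Big)\Big(\int e^{-\sigma\cdot s}\big((m-\tilde m)f\big)(s)\,ds\Big)=0.$$
Both integrals converge absolutely and are holomorphic in $\sigma$. The first is positive definite for real $\sigma$, so it is invertible on an open set. The second therefore vanishes identically. Uniqueness of the Fourier transform gives $m=\tilde m$ almost everywhere. ∎

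**Proof of Proposition 3.1.** Let $\gamma=1$, $X_i=1$, and let $Z_i$ be uniform on $[-1,1]$. Outcomes are binary. In both models, $Y_i(0)$ has mean $65/128$ and is independent of the shocks and instruments.

In the first model, $B_i=0$ and $m_1(v)=1/4+17v/32$. In the second, $m_1(v)=1/4+v/2$ and
$$B_i=F^{-1}\big(F(Z_i)(1+\iota_i/4)\big)-Z_i,$$
where the $\iota_i$ are unobserved, $\mathcal C$-measurable, independent fair signs. This term is bounded because $5F(1)/4<1$.

In both models the observations are i.i.d., and
$$\Pr(D_i=1\mid Z_i=z)=F(z),\qquad E[Y_iD_i\mid Z_i=z]=\frac{F(z)}4+\frac{17F(z)^2}{64}.$$
The data distributions therefore coincide. The average treatment effects are $1/128$ and $-1/128$. ∎

### A.2 Proofs for the Network Properties

**Proof of Lemma 5.1.** Given $\mathcal G$, observation $i$ is a function of $(Z_j,\epsilon_j)_{j\in N_i}$. Part (i) thus follows from the proof of Lemma 3.1 and Assumption 2.2(i).

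For part (ii), we check the three requirements on $K$. If $W_i\ne0$, then $D_{N_i}=d$. Assumption 2.3(ii) therefore gives the support condition for any $\Lambda_0\ge M$.

Next, $\int e^{-|u|_1/2}\operatorname{tr}K(du)\le M^2A_n$, where
$$A_n=\frac1n\sum_i\frac{e^{-|U_{N_i}|_1/2}}{h(U_{N_i})},\qquad E[A_n\mid\mathcal C]=4^k.$$
Assumption 2.1 implies $h(u)\ge ce^{-|u|_1}$. For fixed $r$, the terms with $U_{N_i}\in[-r,r]^k$ are thus bounded. Since each list meets at most $kM$ lists, their contribution to $A_n$ has variance $O(1/n)$ given $\mathcal C$. The remaining terms contribute at most $Ce^{-r/2}$ in expectation. Hence $A_n\to4^k$ in probability.

Finally, take $\Lambda_0\ge\max\{2M,M^2(4^k+1)\}$ so large that $\Pr(|U_1|>\Lambda_0)\le1/(4kM^3)$ for all $\gamma\le M$. By Chebyshev's inequality, with probability tending to one, at most a fraction $1/(2M^3)$ of the nodes have $U_{N_i}\notin[-\Lambda_0,\Lambda_0]^k$. Removing them changes $n^{-1}\sum_iW_iW_i'$ by at most $1/(2M)$ in operator norm. Since $h\le1$, on $\mathcal E_n$ we obtain $K([-\Lambda_0,\Lambda_0]^k)\succeq I/(2M)$. ∎

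### A.3 Proofs for the Asymptotic Results

Let $\mathcal F_n$ be the event that $\mathcal E_n$ occurs and $K\in\mathcal K(\Lambda_0)$ for each exposure considered. It is $\mathcal G$-measurable, and $\Pr(\mathcal E_n\setminus\mathcal F_n)\to0$. For Theorems 5.1 and 5.2, we argue conditionally on $\mathcal G$, on this event. All constants are nonrandom, so the conditional bounds can be integrated to give the stated results.

**Proof of Theorem 5.1.**

*Step 1: Rank.* Let $R=E[\bar R\mid\mathcal G]$. It suffices to treat one diagonal block. For a unit vector $\theta^*$, let $m^*$ be the polynomial associated with it by (3.1). Put $H^*(z)=\int K(du)(m^*f)(\gamma z-u)$. By Lemma 3.1 and (A.1),
$$(R\theta^*)_b=\int\varphi_bH^*.$$

Uniformly in $\theta^*$ and $\gamma\in[1/M,M]$, we have $\sup\|m^*\|\ge c$ and $m^*\in\mathcal M(\Lambda)$ for a fixed $\Lambda\ge\Lambda_0$. Apply Theorem 3.2(i) to $(\gamma,K,m^*)$ and $(\gamma,K,0)$. This gives $\sup_J\|H^*\|\ge c$.

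By Step 1 of the proof of that theorem, the functions $H^*$ are uniformly bounded and uniformly Lipschitz on $J$, over all admissible $(\gamma,K,\theta^*)$. Their closure $\mathcal H$ in $C(J;\mathbb R^p)$ is therefore compact, and it excludes zero. By the Weierstrass theorem, no element of $\mathcal H$ is orthogonal to all the functions $\chi z^b$. The increasing open sets
$$\Big\{H:\sum_{b\in\{0,\dots,L\}^k}\Big\|\int\varphi_bH\Big\|^2>1/L\Big\},\qquad L=1,2,\dots,$$
thus cover $\mathcal H$. One of them, indexed by $L_0$, contains $\mathcal H$. For $L\ge L_0$, the smallest singular value of $R$ is at least $L_0^{-1/2}$.

*Step 2: Rate.* The matrices $R_i$ and the vector $\theta$ are bounded. By Theorem 3.1, $\psi_i=S_i-R_i\theta$ has conditional mean zero, and its conditional fourth moment is bounded. Lemma 5.1(i) gives $\bar R-R=O_p(n^{-1/2})$ and $\bar\psi=O_p(n^{-1/2})$. Since $\widehat\theta-\theta=(\bar R'\bar R)^{-1}\bar R'\bar\psi$, part (i) follows. Moreover,
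$$\sqrt n\,w'(\widehat\theta-\theta)=n^{-1/2}\sum_i\xi_i+o_p(1),\qquad\xi_i=\alpha'\psi_i,\quad\alpha=R(R'R)^{-1}w.$$
Here $\alpha$ is $\mathcal G$-measurable. Step 1 gives $\|\alpha\|\le C$, and $R'\alpha=w$ gives $\|\alpha\|\ge c$.

*Step 3: Variance.* Let $\sigma_n^2=\operatorname{Var}(n^{-1/2}\sum_i\xi_i\mid\mathcal G)$, which is at most $C$. For each exposure, let $\Pi_t(z)=\sum_b\alpha_{t,b}z^b$, and let $P_t$ be the function $P$ in (3.4). If $T_i=t$, the coefficient of $Y_i$ in $\xi_i$ is $\chi(Z_{N_i})W_i'\Pi_t(Z_{N_i})/G_i$.

Given $\mathcal G$ and all instruments, the relevant outcomes are independent with variances at least $1/M$. Also, $1/G_i\ge M^{-k}$ when $Z_{N_i}\in J$. The law of total variance and Lemma 3.1 then give
$$\sigma_n^2\ge M^{-k-1}\sum_t\int_J\chi^2\,\Pi_t'P_t\Pi_t\,dz\ge c\|\alpha\|^2\ge c.$$
The middle inequality uses $P_t\succeq cI$ on $J$, which follows from $K\in\mathcal K(\Lambda_0)$.

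*Step 4: Normal approximation.* We use the following consequence of Chen and Shao (2004, Theorem 2.7). Suppose that $n$ centered variables have a dependency graph of bounded degree and bounded third absolute moments, and that their sum has variance at least $cn$. Then the standardized sum is within $Cn^{-1/2}$ of $\Phi$ in Kolmogorov distance. By Lemma 5.1(i) and Step 3, this applies to the $\xi_i$ given $\mathcal G$.

The statistic $n^{-1}\sum_{N_i\cap N_j\ne\emptyset}\xi_i\xi_j$ has conditional mean $\sigma_n^2$. Its conditional variance is $O(1/n)$, by the fourth-moment bound and the bounded degree. By Step 2, $|\widehat\xi_i-\xi_i|\le o_p(1)(1+\|S_i\|)$, with the same $o_p(1)$ term for all $i$. Hence $\widehat\sigma^2-\sigma_n^2=o_p(1)$, and part (ii) follows. ∎

**Proof of Corollary 5.1.** Theorem 5.1 estimates $\theta_{t,0}$ and $\vartheta_t$ at rate $n^{-1/2}$ for each exposure. For the exposure in the statement, put
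$$\tilde Y_i=Y_i(t)-X_i'\theta_{t,0}=\delta_t(V_i-1/2)+e_i^{(t)}.$$
The conditional means of $\tilde Y_i^2$ and $\tilde Y_i^3$ are polynomials in $V_i$ that do not involve covariates. Apply Theorem 5.1(i) to these outcomes, with $q=3$, a constant regressor, and a larger $M$. This estimates $E[\tilde Y_i^2]$ and $E[\tilde Y_i^3\nu_i/\gamma]$ at rate $n^{-1/2}$. Replacing $\theta_{t,0}$ by its estimate changes $\bar S$ by $O_p(n^{-1/2})$, because the covariates and weights are bounded.

Integration by parts gives $E[(V_i-1/2)\nu_i]=1/2$ and $E[(V_i-1/2)^3\nu_i]=1/12$. Therefore
$$\kappa:=E[\tilde Y_i^3\nu_i/\gamma]-3E[\tilde Y_i^2]\,\vartheta_t=\frac{\delta_t^3}{\gamma}\Big(\frac1{12}-\frac18\Big)=-\frac{\delta_t^3}{24\gamma}.$$
It follows that $\gamma=(-3\kappa/\vartheta_t^3)^{1/2}$. This map is smooth at the true values, which stay in a compact set with $|\vartheta_t|\ge c$. Plugging the estimates into it and into (3.3) proves the claim. ∎

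**Proof of Theorem 5.2.** On $\mathcal F_n$, the true triple is a candidate in the minimization. By Lemmas 3.1 and 5.1(i), it satisfies $E[\rho_r^2\mid\mathcal G]\le C_r/n$ whenever $g$ is bounded below on $[-r,r]$. Let $H$ be the difference between the fitted and the true $(P,Q)$. The triangle inequality gives $\|H\|_{(1)}=O_p(n^{-1/2})$ in case (i). In case (ii), it shows that $H$ tends to zero in probability in the metric of (4.1b).

(i) The function $H$ is bounded and Lipschitz on $J$, with fixed constants. Let $\tau$ be the largest absolute value of its entries on $J$. Some entry has constant sign and absolute value at least $\tau/2$ on a cube in $J$ with side $c\tau$.

Consider the boxes whose lower corner lies in the lowest third of that cube, and whose upper corner lies in the highest third, in each coordinate. They form a set of measure at least $c\tau^{2k}$. On each of them, $\|H([x,y])\|\ge c\tau^{k+1}$. Hence $\|H\|_{(1)}\ge c\tau^{2k+1}$, and so $\tau=O_p(n^{-1/(4k+2)})$. Theorem 3.2(i) completes the argument.

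(ii) It suffices to prove a deterministic statement. If two sequences of candidate triples have fitted values whose distance tends to zero, then their $(\gamma,m)$ components approach each other.

Along a subsequence, for each of the two sequences, $\gamma_n$ converges, $m_n$ converges uniformly, and $e^{-|u|_1/2}K_n(du)$ converges vaguely. The limiting $K$ belongs to $\mathcal K(\Lambda)$. Indeed, total mass is lower semicontinuous under vague convergence, and the mass of a compact set is upper semicontinuous.

For fixed $z$, the integrands in (3.4), multiplied by $e^{|u|_1/2}$, converge uniformly in $u$ to continuous functions that vanish at infinity. Thus $(P_n,Q_n)$ converges pointwise and locally boundedly. The two limiting triples then generate the same continuous $(P,Q)$. By Theorem 3.2(ii), they have the same $\gamma$ and $m$. ∎

**Proof of Proposition 5.1.** Let $j=\lceil2\log n\rceil$ and $\xi_0=2ej$. In both models, take $X_i=1$ and $T_i=D_i=1\{U_i\ge B_i\}$. The $B_i$ are unobserved, $\mathcal C$-measurable and i.i.d., and each is the average of $j$ independent uniform variables on $[-1,1]$. Their characteristic function is $(\sin(\xi/j)/(\xi/j))^j$. Its modulus is at most $e^{-j}$ for $|\xi|\ge\xi_0/2$. Assumption 2.3 holds, and overlap follows from the law of large numbers.

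Outcomes are binary, and $m_0=1/2$. In the first model, $m_1=1/2$. In the second,
$$m_1(F(\nu))=\frac12+c\,\xi_0^{-s}\frac{\psi(\nu)}{f(\nu)},\qquad\psi(\nu)=\sin(\xi_0\nu)e^{-\nu^2}.$$
Differentiation in $v$ is the operator $f^{-1}\partial_\nu$, and the Gaussian factor dominates every power of $1/f$. For small $c$, the function $m_1$ therefore takes values in $[1/4,3/4]$ and is bounded in $C^s$. At $\nu=\pi/(2\xi_0)$, the two MERs differ by at least $c(\log n)^{-s}$.

Let $\Psi(x)=\int_{-\infty}^x\psi$, which is a Schwartz function because $\psi$ is odd. The two values of $\Pr(D_i=Y_i=1\mid Z_i=z)$ differ by $c\,\xi_0^{-s}E[\Psi(z-B_i)]$. The Fourier transform of $\Psi$ has modulus
$$\frac{\sqrt\pi}{2|\xi|}\Big|e^{-(\xi-\xi_0)^2/4}-e^{-(\xi+\xi_0)^2/4}\Big|.$$
Split the inversion integral at $|\xi|=\xi_0/2$, and use the mean value theorem on the inner part. This gives
$$\sup_z|E[\Psi(z-B_i)]|\le C\big(\xi_0^2e^{-\xi_0^2/16}+e^{-j}\big)\le Cn^{-2}.$$
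The observations are i.i.d., and the laws of $(D_i,Z_i)$ and of the untreated outcomes agree across the models. The total variation distance between the two samples is therefore at most $C/n$. ∎
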